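# Non-Minimal Modes of Under-Truncated Data-Driven Predictors in the Small-Noise Limit: A Sharp √2 Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ARX model of order $N$ for a system of order $n$ has $N-n$ non-minimal modes. Lee, Jo, Shim, Dörfler, and Kim proved that these modes are stable under small noise if the Moore–Penrose inverse of the data matrix is truncated to the noise-free rank. They left open what happens when more singular values are kept. We answer this for single-output systems with stationary output noise, in the limit of long records and vanishing noise, when the truncation is made at a gap between singular values. The noise-free rank and the full rank always give stable non-minimal modes, and so does every rank in between if $N-n\le2$. If $N-n\ge3$, then for every system, every rank in between is destabilized by some moving-average noise. The moduli of the modes nevertheless stay below $\sqrt2$. This constant is optimal, even for stable systems with white noise. Finally, for any given system, Tikhonov regularization (including no regularization) is the only consistent, piecewise continuous shrinkage of the inverse singular values that keeps the modes stable for all horizons and noise spectra.

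**Index Terms.** Data-driven control, system identification, truncated singular value decomposition, regularization.

## I. Introduction

Data-driven predictors are usually built with a past horizon $N$ larger than the unknown system order $n$. The resulting autoregressive with exogenous inputs (ARX) model has additional modes that cancel in its transfer function. Feedback cannot move them, so their stability must be secured when the model is computed.

Lee et al. [1] showed that the Moore–Penrose inverse achieves this for noise-free data. Their Proposition 3 extends the guarantee to small noise, provided that the inverse is truncated to exactly the noise-free rank. Choosing that rank amounts to detecting $n$, and they point out that the result says nothing about a milder truncation. This note determines how far that requirement can be relaxed.

The two extreme choices have classical counterparts. Kumaresan and Tufts used the truncated inverse in linear prediction [2], and Kumaresan [3] proved that the extraneous zeros of the noise-free minimum-norm predictor are stable. Without truncation, least squares with exact covariances gives a stable autoregression [4], [5]. It also gives a stable ARX model for white inputs, though not for all inputs [6], [7]. Adding a multiple of the identity to the covariance matrix preserves the stability of an autoregression [8], and regularization has been used to enforce stability in subspace identification [9]. The sensitivity of the subspace predictor to perturbations is studied in [10]. We know of no earlier sharp bound on the modes at an intermediate rank, and of no converse that singles out Tikhonov regularization.

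We consider single-output systems with stationary output noise, in the limit of long records and vanishing noise, and truncations that do not split a repeated limiting singular value. We prove three results.

1. If $N-n\ge3$, then for every system, each rank strictly between the noise-free rank and the full rank produces an unstable mode under some colored noise. This never happens if $N-n\le2$ (Theorem 1).
2. Every non-minimal mode has modulus at most $\sqrt{1+s}$, where $s<1$ is the ratio of the largest discarded singular value to the smallest retained one. The value $\sqrt2$ is approached by stable systems under white noise. It is also approached by any fixed system under colored noise as $N$ grows, when only one singular value is discarded (Theorem 2).
3. Softening the truncation does not help, unless it is replaced by Tikhonov regularization (Theorem 3).

Section II reduces the problem to a pair of Toeplitz inner products, and Section III gives an example. Section IV treats truncation, Section V treats general filters, and Section VI concludes.

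*Notations:* $P_k$ is the space of real polynomials of degree at most $k$, complexified when a root is factored out. For $p$ of degree $k$, let $p^*(z):=z^kp(1/z)$. A polynomial is *stable* if all its roots have modulus less than one, and *unstable* if some root has modulus greater than one. Measures on the unit circle are positive and invariant under conjugation, and densities refer to $d\theta/2\pi$. The unit mass at $\zeta$ is $\delta_\zeta$. The smallest nonzero singular value is $\sigma_{\min}$.

## II. Problem Setup and Preliminaries

Consider an observable system of order $n$ with $m$ inputs and one output. Write its transfer function as $\mathsf N(z)/\mathsf D(z)$, where $\mathsf D$ is the characteristic polynomial. Neither stability nor controllability is assumed. For several outputs, our results apply to each of the output-wise predictors of [1].

Let $\mathrm H$ have the columns $\operatorname{col}(u(t-N:t),\,y(t-N:t-1))$ for $T$ consecutive times $t$, and let $Y_{\rm f}$ be the row of the corresponding $y(t)$. These noise-free data are deterministic. Put
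$$k:=N-n,\qquad r:=m(N+1)+n,$$
so that $\mathrm H$ has $r+k$ rows.

**Assumption 1.** We have $k\ge1$ and $\operatorname{rank}\mathrm H=r$. The measured output is $\tilde y=y+\eta v$ with $\eta>0$, where $v$ is zero-mean, stationary, and ergodic, with a bounded nonzero spectral density $\phi$.

The noise is *white* if $\phi=1$. The measured data matrices are $\tilde{\mathrm H}$ and $\tilde Y_{\rm f}$. By the *small-noise limit* we mean
$$T\to\infty,\qquad \eta\sqrt T/\sigma_{\min}(\mathrm H)\to0,$$
with the system, $N$, and the law of $v$ fixed. If $\sigma_{\min}(\mathrm H)$ grows like $\sqrt T$, the second condition just says that $\eta\to0$.

For $h^\top=[\beta_0^\top,\dots,\beta_N^\top,\alpha_0,\dots,\alpha_{N-1}]$, consider the relations
$$z^N-\sum_{i}\alpha_iz^i=\mathsf C\mathsf D,\qquad \sum_i\beta_i^\top z^i=\mathsf C\mathsf N.\tag{1}$$
By [1, Lemma 2], they define a bijection between the solutions of $Y_{\rm f}=h^\top\mathrm H$ and the monic polynomials $\mathsf C$ of degree $k$. The roots of $\mathsf C$ are the *non-minimal modes*.

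We describe regularized inverses by their filter factors [11].

**Definition 1.** A *filter* is a function $f:(0,\infty)\to[0,1]$ with finitely many discontinuities that is consistent, meaning that $f(\lambda)\to1$ as $\lambda\to\infty$. Given the singular value decomposition $\tilde{\mathrm H}=\sum_i\tilde\sigma_i\mathbf u_i\mathbf v_i^\top$, with decreasing $\tilde\sigma_i>0$, the *filtered predictor* is
$$\tilde h_f^\top:=\tilde Y_{\rm f}\sum_i f\Big(\frac{\tilde\sigma_i^2}{\eta^2T}\Big)\frac{\mathbf v_i\mathbf u_i^\top}{\tilde\sigma_i}.$$

Truncation corresponds to a step filter $\mathbf 1_{(\tau,\infty)}$. Tikhonov regularization corresponds to $f_\mu(\lambda):=\lambda/(\lambda+\mu)$. We also write $f_\infty:=0$.

A *form* on $P_k$ is an inner product whose Gram matrix in the basis $1,z,\dots,z^k$ is real and Toeplitz. By the Carathéodory–Toeplitz theorem, the forms are the $L^2$ inner products of measures on the unit circle with more than $k$ support points. Every form satisfies $\|zp\|=\|p\|$ for $p\in P_{k-1}$.

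For a form $w$, let $\Psi_w$ be the monic polynomial of degree $k$ orthogonal to $P_{k-1}$. If $\Psi_w=(z-z_0)p$, then $zp=\Psi_w+z_0p$ is an orthogonal sum, so
$$\|\Psi_w\|_w^2=(1-|z_0|^2)\|p\|_w^2.\tag{2}$$
This is the familiar proof that $\Psi_w$ is stable [5]. We use three further standard facts [12].

- **(F1)** The extensions of a form $w$ from $P_k$ to $P_{k+1}$ are parametrized by $\beta\in(-1,1)$. Their orthogonal polynomials are $z\Psi_w+\beta\Psi_w^*$.
- **(F2)** Every real, monic, stable polynomial equals $\Psi_w$ for some form $w$.
- **(F3)** The polynomial $K\in P_{k-1}$ with $\langle p,K\rangle_w=p(1)$ for all $p\in P_{k-1}$ is a positive multiple of $(\Psi_w-\Psi_w^*)/(z-1)$. It has $k-1$ simple roots, all on the unit circle.

Given a pair of forms $(w,\nu)$ on $P_k$, define an operator $R$ on $P_{k-1}$ by $\langle Rp,q\rangle_w=\langle p,q\rangle_\nu$. Its eigenvalues $\lambda_1\ge\dots\ge\lambda_k>0$ are the *eigenvalues of the pair*. If $f$ is continuous at each of them, define
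$$\mathsf C_f(w,\nu):=\Psi_w+f(R)(\Psi_\nu-\Psi_w).\tag{3}$$
This polynomial is defined on an open set of pairs and is continuous there. It does not change when $w$ and $\nu$ are multiplied by the same constant.

**Proposition 1.** *Under Assumption 1, let $w$ and $\nu$ be given by the densities*
$$w=|\mathsf D|^2+\|\mathsf N\|_2^2,\qquad \nu=|\mathsf D|^2\phi.\tag{4}$$
*In the small-noise limit, $\tilde\sigma_{r+i}^2/(\eta^2T)\to\lambda_i$ for $1\le i\le k$, and $\tilde\sigma_r^2/(\eta^2T)\to\infty$. If $\mathsf C_f(w,\nu)$ is defined, then $\tilde h_f$ converges to the vector associated with it by (1). All limits are in probability.*

*Proof.* See the Appendix. ∎

Hence $n$ poles of the computed model tend to the roots of $\mathsf D$, and the other $k$ tend to those of $\mathsf C_f$. If $\mathsf C_f$ is unstable, the computed model is unstable with probability tending to one.

Let $\mathsf C_j$ denote (3) for the truncation to rank $r+j$. It is defined if $j\in\{0,k\}$ or $\lambda_j>\lambda_{j+1}$. Let $\mathcal V_+$ be spanned by the first $j$ eigenvectors of $R$, and $\mathcal V_-$ by the others. These spaces are orthogonal in both forms. By (3), we have $\mathsf C_j-\Psi_w\in\mathcal V_+$ and $\mathsf C_j-\Psi_\nu\in\mathcal V_-$. Equivalently, $\mathsf C_j$ is the unique monic polynomial of degree $k$ with
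$$\mathsf C_j\perp_\nu\mathcal V_+,\qquad \mathsf C_j\perp_w\mathcal V_-.\tag{5}$$
Thus $\mathsf C_j$ is unaffected by scaling $w$ and $\nu$ separately, and $\mathsf C_j(w,\nu)=\mathsf C_{k-j}(\nu,w)$. If $\mathcal V_+$ is spanned by a single polynomial $p$, then
$$\mathsf C_1=\Psi_w-\frac{\langle\Psi_w,p\rangle_\nu}{\|p\|_\nu^2}\,p.\tag{6}$$

The next lemma converts pairs of forms back into systems and noises.

**Lemma 1.** *Let $\nu$ be a form on $P_k$.*

1. *It is induced by a finitely supported measure that avoids any prescribed finite set.*
2. *For every system, it is induced by $|\mathsf D|^2\phi$ for some strictly positive trigonometric polynomial $\phi$, that is, by a moving-average noise.*
3. *If $w-\nu$ is also a form, then a positive multiple of $(w,\nu)$ is the pair (4) of a stable, controllable, and observable single-input system under white noise.*

*Proof.* The positive semidefinite Toeplitz matrices obtainable as in 1) make up a convex cone, and so do those obtainable as in 2). The closure of either cone contains the matrix of $\delta_\zeta+\delta_{\bar\zeta}$ for all but finitely many $\zeta$; for 2), use Fejér kernels. The closure therefore contains every positive semidefinite Toeplitz matrix. A finite-dimensional convex set contains the interior of its closure, which proves 1) and 2).

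For 3), apply the same argument with $\mathsf D=1$ to represent $\nu$ and $w-\nu$ by strictly positive trigonometric polynomials. Factor them as $c|\mathsf D|^2$ and $c|\mathsf N|^2$, where $\mathsf D$ is monic and stable and $\mathsf N$ has no root in the closed unit disk. After multiplying $\mathsf D$ by a power of $z$, the fraction $\mathsf N/\mathsf D$ is proper and coprime. ∎

## III. Motivation

Some restriction on the noise is needed for the question to be meaningful. If $v(t)=a^t$, where $a>1$ is not a pole, then the measurements are exact data of a system of order $n+1$. Whenever they satisfy the rank condition of that system, keeping $r+1$ singular values returns the pole $a$, however small $\eta$ is.

For stationary noise, the situation looks much better. The two extremes are
$$\mathsf C_0=\Psi_w,\qquad \mathsf C_k=\Psi_\nu,$$
and both are stable by (2). The first is the polynomial $\mathsf C^\star$ of [1]. Each intermediate $\mathsf C_j$ takes some of its spectral components from one of these stable polynomials and the rest from the other. This does not make it stable.

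### A. Numerical Example

Take the unit delay $y(t)=u(t-1)$ and $N=4$, so that $r=6$, $k=3$, and the density $w$ is constant. Let the noise have autocovariances $30,-15,7,19$ at lags $0,1,2,3$. They define a positive definite Toeplitz matrix.

The eigenvectors of $R$ are $5-6z+5z^2$, $\;1-z^2$, and $3+5z+3z^2$, with eigenvalues proportional to $55$, $23$, and $12$. Truncation to rank $8$ gives
$$\mathsf C_2(z)=z^3+\tfrac1{215}(5-6z+5z^2)-\tfrac{17}{23}(1-z^2).$$
This polynomial has a pair of complex roots of modulus approximately $1.006$. Thus ranks $6$ and $9$ give stable models and rank $8$ does not, although the singular values are well separated.

## IV. Main Results

We first analyze three non-minimal modes. We then embed the resulting examples in longer horizons.

### A. Three Non-Minimal Modes

Let $k=3$ and $x:=z+z^{-1}$. Every real cubic $\mathsf C=z^3+a_2z^2+a_1z+a_0$ splits, as in [13], into
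$$2\mathsf C(z)/z=S(x)+(z-z^{-1})(x-\xi),$$
where $S(x)=x^2+(a_2+a_0)x+2a_1-2$ and $\xi=a_0-a_2$. In terms of the roots $z_1,z_2,z_3$ of $\mathsf C$,
$$S(\xi)=-2(1-a_1+a_0a_2-a_0^2)=-2\prod_{i<l}(1-z_iz_l).$$
The last product is nonnegative if all roots lie in the closed unit disk. Therefore
$$S(\xi)>0\quad\Longrightarrow\quad \mathsf C\text{ is unstable}.\tag{7}$$

By integration, a form $w$ on $P_3$ corresponds to a linear functional $w[\cdot]$ on the polynomials in $x$ of degree at most three. The space $P_3$ is the orthogonal sum of the two spaces $z(z\pm1)\operatorname{span}\{1,x\}$. Positive definiteness therefore means that
$$w[(2\pm x)p(x)^2]>0\quad\text{for all real }p\ne0\text{ of degree at most one}.\tag{8}$$

The spaces $z\operatorname{span}\{1,x\}$ and $\operatorname{span}\{z^2-1\}$ are orthogonal in every form. Hence $R$ splits into an *even* block $R_{\rm e}$, acting on $\operatorname{span}\{1,x\}$, and an *odd* eigenvalue $\lambda_{\rm o}=\nu[4-x^2]/w[4-x^2]$. The splitting $(S_w,\xi_w)$ of $\Psi_w$ is determined by
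$$w[S_w]=w[xS_w]=0,\qquad \xi_w=\frac{w[x(4-x^2)]}{w[4-x^2]}.$$
By (3), the splitting of $\mathsf C_f$ is
$$S=S_w+f(R_{\rm e})(S_\nu-S_w),\qquad \xi=\xi_w+f(\lambda_{\rm o})(\xi_\nu-\xi_w).\tag{9}$$

**Lemma 2.** *For every form $w$ on $P_3$, there is a form $\nu$ for which $\mathsf C_2(w,\nu)$ is defined and unstable.*

*Proof.* Normalize $w[1]=1$. Put $\bar x:=w[x]$ and $d:=w[x^2]-\bar x^2$, so that $0<d<4-\bar x^2$. The polynomial
$$K(x):=1+(x-\bar x)(x_0-\bar x)/d$$
represents evaluation at $x_0$ on $\operatorname{span}\{1,x\}$, and $K(x_0)>0$. For $x_0=-2$ we have $K(2)=1-(4-\bar x^2)/d<0$. We can therefore fix $x_0\in(-2,2)$ with $K(2)<0$.

Let $\nu[p]:=p(x_0)+\epsilon p(2)$. This is positive definite on $P_2$ and semidefinite on $P_3$. Formula (3) is still defined and continuous at such a $\nu$. It suffices to prove instability for it, since we can then add a small constant density.

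The eigenvalue $\lambda_{\rm o}>0$ does not depend on $\epsilon$. As $\epsilon\to0$, the block $R_{\rm e}$ tends to an operator of rank one with range spanned by $K$ and kernel spanned by $x-x_0$. For small $\epsilon$, the space $\mathcal V_+$ is thus spanned by the odd eigenvector and an even eigenvector $K_\epsilon\to K$. Consequently,
$$\xi=\xi_\nu=x_0,\qquad S=S_w-\frac{\nu[S_wK_\epsilon]}{\nu[K_\epsilon^2]}K_\epsilon.$$
The limit $S_0$ of $S$ vanishes at $x_0$ and is $w$-orthogonal to $x-x_0$. Its other root is $w[x(x-x_0)^2]/w[(x-x_0)^2]$, which is less than $2$ by (8). Hence $S_0(2)>0$.

Finally, $\nu[SK_\epsilon]=0$ reads
$$S(x_0)K_\epsilon(x_0)=-\epsilon S(2)K_\epsilon(2).$$
Thus $S(\xi)=S(x_0)>0$ for small $\epsilon$, and (7) applies. ∎

The next construction gives the extremal examples.

**Lemma 3.** *For $j\in\{1,2\}$ and $\rho<\sqrt2$, there is a pair of forms on $P_3$ for which $\mathsf C_j$ is defined and has a root of modulus greater than $\rho$.*

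*Proof.* Since $\mathsf C_2(w,\nu)=\mathsf C_1(\nu,w)$, we only need $j=1$. Put
$$a:=1/\sqrt2,\qquad b:=\sqrt2-1,\qquad \Psi:=(z-a)(z-b),\qquad p:=z^2-\sqrt2z+1.$$
Expanding the right side verifies that
$$p=\Psi^*+az(z-b).\tag{10}$$
By (F2), some form on $P_2$ has $\Psi$ as its orthogonal polynomial. In that form $\Psi^*$ is orthogonal to $z$ and $z^2$, so the two terms in (10) are orthogonal. They also have equal norms, because (2) gives
$$\|\Psi^*\|^2=\|\Psi\|^2=(1-a^2)\|z-b\|^2=\|az(z-b)\|^2.$$
Hence $\langle\Psi^*,p\rangle=\|p\|^2/2$.

Let $\omega_\beta$ be the extension of this form to $P_3$ with parameter $\beta$ in (F1). For $0<\beta<1$ and $\epsilon>0$, set
$$w:=\omega_\beta+\epsilon\big(\delta_{e^{\mathrm i\pi/4}}+\delta_{e^{-\mathrm i\pi/4}}\big),\qquad \nu:=\omega_{-\beta}.$$
On $P_2$, the difference $w-\nu$ is positive semidefinite with kernel spanned by $p$. Therefore $\lambda_1=1>\lambda_2$, and $p$ spans $\mathcal V_+$.

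As $\epsilon\to0$, we have $\Psi_w\to z\Psi+\beta\Psi^*=\Psi_\nu+2\beta\Psi^*$. The ratio in (6) thus tends to $\beta$, and (10) gives
$$\mathsf C_1\;\to\; z\Psi+\beta(\Psi^*-p)=z(z-b)\Big(z-\frac{1+\beta}{\sqrt2}\Big).$$
Take $\beta$ close to $1$, and then $\epsilon$ small. ∎

### B. General Case

We first show that one surplus singular value can destabilize the modes of any system.

**Lemma 4.** *For $k\ge3$ and every form $w$ on $P_k$, there is a form $\nu$ for which $\mathsf C_1(w,\nu)$ is defined and has a real root greater than one.*

*Proof.* Let $K$ be as in (F3), so that $K(1)>0$. Put $\bar{\mathsf C}:=\Psi_w-\Psi_w(1)K/K(1)$. Take $\nu=\delta_1+\epsilon\nu_1$, where the form $\nu_1$ is chosen below.

As $\epsilon\to0$, the operator $R$ tends to one of rank one whose range is spanned by $K$. Hence $\lambda_1$ is simple, with an eigenvector $K_\epsilon\to K$, and $\mathsf C_1\to\bar{\mathsf C}$ by (6). By (5),
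$$\mathsf C_1(1)K_\epsilon(1)=-\epsilon\langle\mathsf C_1,K_\epsilon\rangle_{\nu_1}.$$
If $\langle\bar{\mathsf C},K\rangle_{\nu_1}>0$, then $\mathsf C_1(1)<0$ for small $\epsilon$, and the monic polynomial $\mathsf C_1$ has a root in $(1,\infty)$.

Such a $\nu_1$ exists as soon as $F(\theta):=\operatorname{Re}\big(\bar{\mathsf C}(e^{\mathrm i\theta})K(e^{-\mathrm i\theta})\big)$ is positive somewhere, since we can concentrate $\nu_1$ there. The polynomial $K$ is palindromic, so $\kappa(\theta):=e^{-\mathrm i(k-1)\theta/2}K(e^{\mathrm i\theta})$ is real, and
$$F(\theta)=\kappa(\theta)\,\operatorname{Re}\Big(e^{\mathrm i\theta/2}\cdot e^{-\mathrm ik\theta/2}\bar{\mathsf C}(e^{\mathrm i\theta})\Big).$$
Since $k\ge3$, the polynomial $K$ has a simple root $e^{\mathrm i\theta_0}\ne-1$. At this root, $\bar{\mathsf C}=\Psi_w=\Psi_w^*\ne0$. It follows that $e^{-\mathrm ik\theta_0/2}\bar{\mathsf C}(e^{\mathrm i\theta_0})$ is real and nonzero. As $\cos(\theta_0/2)\ne0$, the second factor of $F$ is nonzero at $\theta_0$, while $\kappa$ changes sign there. Hence $F$ changes sign. ∎

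Heavy point masses pin some modes to the unit circle and leave a smaller problem of the same kind.

**Lemma 5.** *Let $(w',\nu')$ be a pair on $P_{k'}$ for which $\mathsf C_f$ is defined. Let $q$ be a real monic polynomial of degree $l$ with simple roots on the unit circle, and put $k=k'+l$.*

1. *Suppose that a form $w$ on $P_k$ satisfies $\|qp\|_w=\|p\|_{w'}$ for all $p\in P_{k'}$. Then there are forms $\nu_M$ such that $\mathsf C_f(w,\nu_M)\to q\,\mathsf C_f(w',\nu')$ as $M\to\infty$. Exactly $l$ eigenvalues tend to infinity, and the others tend to those of $(w',\nu')$.*
2. *Assign to each root $\zeta$ of $q$ a continuity point $\lambda_\zeta=\lambda_{\bar\zeta}$ of $f$. Then there are pairs $(w_M,\nu_M)$ on $P_k$ with the same limit of $\mathsf C_f$, whose eigenvalues tend to the $\lambda_\zeta$ and those of $(w',\nu')$. If $w'-\nu'$ is a form and all $\lambda_\zeta<1$, then $w_M-\nu_M$ can be taken to be a form.*

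*Proof.* By Lemma 1, represent $\nu'$ by a finitely supported measure avoiding the roots of $q$. Set
$$\nu_M:=|q|^{-2}\nu'+M\sum_{q(\zeta)=0}\lambda_\zeta\delta_\zeta,$$
where $\lambda_\zeta:=1$ in case 1).

Let $L_\zeta$ be the Lagrange polynomials for the roots of $q$. Use the basis of $P_{k-1}$ consisting of $q,zq,\dots,z^{k'-1}q$ and the $M^{-1/2}L_\zeta$. Its Gram matrix under $\nu_M$ tends to the direct sum of the Gram matrix of $\nu'$ on $P_{k'-1}$ and $\operatorname{diag}(\lambda_\zeta)$. The inner products of $z^{k'}q$ with the first $k'$ basis vectors are those given by $\nu'$, and the others tend to zero. Thus the coordinates of $\Psi_{\nu_M}-q\Psi_{\nu'}$ in this basis tend to zero.

In case 1), let $\Pi$ be the $w$-orthogonal projection onto $qP_{k'-1}$. We have $R=R_0+MR_1$, where $R_1$ is positive semidefinite with kernel $qP_{k'-1}$. The compression of $R_0$ to this kernel is the operator $R'$ of $(w',\nu')$, under the identification $p\mapsto qp$. Block inversion gives $R^{-1}\to(R')^{-1}\Pi$. Since $f(\lambda)\to1$ at infinity, $I-f(R)\to(I-f(R'))\Pi$. The claim now follows from
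$$\mathsf C_f=\Psi_{\nu_M}-(I-f(R))(\Psi_{\nu_M}-\Psi_w),\qquad \Pi(q\Psi_{\nu'}-\Psi_w)=q(\Psi_{\nu'}-\Psi_{w'}).$$

In case 2), represent $w'$ in the same way and set $w_M:=|q|^{-2}w'+M\sum_\zeta\delta_\zeta$. The Gram matrix argument applies to $w_M$ as well. In the above basis, $R$ tends to $R'\oplus\operatorname{diag}(\lambda_\zeta)$, and it is self-adjoint for Gram matrices with a positive definite limit. We can therefore pass to the limit in (3). For the last assertion, represent $w'$ as the sum of the measure for $\nu'$ and one for $w'-\nu'$. ∎

With a long horizon, any fixed system can imitate any form on $P_3$.

**Lemma 6.** *Let $w$ be the density in (4), and let $w'$ be a form on $P_3$. There are constants $c_l>0$ and real monic polynomials $q_l$ of degree $l$, with simple roots on the unit circle, such that the form of $c_l|q_l|^2w$ on $P_3$ tends to $w'$ as $l\to\infty$.*

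*Proof.* By Lemma 1, write $w'=\sum_im_i\delta_{\zeta_i}$ with distinct $\zeta_i$ and $w(\zeta_i)>0$. Choose $l$-th roots of unity $\zeta_{i,l}\to\zeta_i$, respecting conjugation, and put
$$\hat q_l(z):=(z^l-1)\sum_i\sqrt{\frac{m_i}{w(\zeta_i)}}\;\frac{z+\zeta_{i,l}}{z-\zeta_{i,l}}.$$
This is a real polynomial of degree $l$. The real part of the sum has the sign of $|z|-1$, so all roots of $\hat q_l$ lie on the unit circle.

By the concentration of the Fejér kernel, the squared modulus of the $i$-th term of $\hat q_l$, divided by $4l$, tends weakly to $m_i\delta_{\zeta_i}/w(\zeta_i)$. That term is uniformly bounded away from $\zeta_i$, so the cross terms, divided by $4l$, tend to zero in $L^1$. Hence $|\hat q_l|^2w/(4l)\to w'$. Normalize $\hat q_l$, and separate any multiple roots by a sufficiently small symmetric perturbation along the circle. ∎

We can now determine which ranks guarantee stability.

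**Theorem 1.** *Fix any system and horizon satisfying Assumption 1, and let $0\le j\le k$.*

1. *If $j\in\{0,k\}$ or $k\le2$, then $\mathsf C_j$ is stable for every noise for which it is defined.*
2. *In every other case, there is a moving-average noise for which $\mathsf C_j$ is defined and unstable.*

*Proof.* 1) Only the case $k=2$, $j=1$ remains. The polynomials $z+1$ and $z-1$ are orthogonal in every form, so they are the eigenvectors of $R$. Replacing $z$ by $-z$ if necessary, assume that $z+1$ spans $\mathcal V_+$. With $a_w:=\langle z,1\rangle_w/\|1\|_w^2$, and $a_\nu$ defined likewise, this means that $a_\nu>a_w$.

By (F1), $\Psi_w(\pm1)=(1\mp a_w)(1+\beta_w)$ with $|\beta_w|<1$, and similarly for $\nu$. By (5), $\mathsf C_1(1)=\Psi_\nu(1)>0$ and $\mathsf C_1(-1)=\Psi_w(-1)>0$. Moreover,
$$2+2\mathsf C_1(0)=\mathsf C_1(1)+\mathsf C_1(-1)<2(1-a_\nu)+2(1+a_w)<4.$$
A real monic quadratic with $\mathsf C_1(\pm1)>0$ and $\mathsf C_1(0)<1$ is stable.

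2) If $j\le k-2$, take any $q$ of degree $j-1$ as in Lemma 5. Apply Lemma 4 to $w'=|q|^2w$ on $P_{k-j+1}$. If $j=k-1$, take $q$ of degree $k-3$ and apply Lemma 2 to $w'=|q|^2w$ on $P_3$. In either case, part 1) of Lemma 5, used with a step filter, gives a form $\nu$ for which $\mathsf C_j(w,\nu)$ is unstable. Lemma 1 realizes $\nu$ by a moving-average noise. ∎

The instability has a universal limit.

**Theorem 2.** *Under Assumption 1, let $1\le j\le k-1$ and $\lambda_j>\lambda_{j+1}$. Every root $z_0$ of $\mathsf C_j$ satisfies*
$$|z_0|^2\le1+\sqrt{\lambda_{j+1}/\lambda_j}<2.\tag{11}$$
*Conversely, let $\rho<\sqrt2$.*

1. *For every $k\ge3$ and $1\le j\le k-1$, there is a stable, controllable, and observable single-input system for which, with $N=n+k$ and white noise, $\mathsf C_j$ has a root of modulus greater than $\rho$.*
2. *For every system and every sufficiently large $N$, there is a moving-average noise for which $\mathsf C_{k-1}$ has a root of modulus greater than $\rho$.*

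*Proof.* Let $|z_0|>1$. Write $\mathsf C_j=(z-z_0)p$ and $p=p_++p_-$ with $p_\pm\in\mathcal V_\pm$. By (5),
$$\langle zp,p_+\rangle_\nu=z_0\|p_+\|_\nu^2,\qquad \langle zp,p_-\rangle_w=z_0\|p_-\|_w^2.$$
In both forms, $\|zp\|^2=\|p_+\|^2+\|p_-\|^2$. The Cauchy–Schwarz inequality therefore gives
$$(|z_0|^2-1)\|p_+\|_\nu^2\le\|p_-\|_\nu^2,\qquad (|z_0|^2-1)\|p_-\|_w^2\le\|p_+\|_w^2.$$
If one of $p_\pm$ vanished, so would the other, which is impossible. Multiplying the two inequalities yields
$$(|z_0|^2-1)^2\le\frac{\|p_-\|_\nu^2}{\|p_-\|_w^2}\cdot\frac{\|p_+\|_w^2}{\|p_+\|_\nu^2}\le\frac{\lambda_{j+1}}{\lambda_j},$$
which is (11).

For 1), take the pair of Lemma 3 with index $j'=1$ if $j\le k-2$, and with $j'=2$ if $j=k-1$. Apply part 2) of Lemma 5, placing $j-j'$ new eigenvalues above the truncation threshold and $k-3-(j-j')$ below it. Any two such counts can be realized by conjugate pairs of roots, together with the root $1$ for the first group and $-1$ for the second. Next multiply $w$ by a constant large enough that $w-\nu$ is a form. This does not change $\mathsf C_j$, and part 3) of Lemma 1 supplies the system.

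For 2), take the pair $(w',\nu')$ of Lemma 3 with index $2$, and let $l=k-3$. By Lemma 6 and continuity, $\mathsf C_2(|q_l|^2w,\nu'/c_l)$ has a root of modulus greater than $\rho$ for all large $l$. Now apply part 1) of Lemma 5 and part 2) of Lemma 1. ∎

### C. Implications for Data-Driven Modeling

By Theorem 1, when $N\ge n+3$, the requirement in [1, Proposition 3] that the retained rank equal $r$ cannot be weakened to "at least $r$". This holds for every system, even if the noise is stationary and the record is long. Thus overestimating the horizon is harmless for stability, while overestimating the rank need not be. Reducing the noise does not help at a fixed retained rank, because $\mathsf C_j$ does not depend on $\eta$.

By Proposition 1, the square root in (11) is the limit of $\tilde\sigma_{r+j+1}/\tilde\sigma_{r+j}$, so the bound can be estimated from the data. For white inputs, the same bound holds at any noise level and covers all poles.

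**Proposition 2.** *Let $(u,\tilde y)$ be zero-mean and jointly stationary with finite variance, and let $u(t+1)$ be uncorrelated with $u(s)$ and $\tilde y(s)$ for $s\le t$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of the covariance matrix of the ARX regressor, and suppose that $\gamma_\kappa>\gamma_{\kappa+1}$. If the population normal equations are solved with the inverse truncated to rank $\kappa$, then every pole $z_0$ of the resulting model satisfies $|z_0|^2\le1+\sqrt{\gamma_{\kappa+1}/\gamma_\kappa}$.*

*Proof.* Identify a polynomial row $(b,a)$ with $b(z)u(t-N)+a(z)\tilde y(t-N)$, where $z$ is the forward shift. Let $\nu$ be the covariance, and let $w$ be the Euclidean inner product of coefficients. Multiplication by $z$ preserves both.

The regressors form the space $\mathcal V$ of rows with $\deg b\le N$ and $\deg a<N$. It splits into the retained and discarded eigenspaces $\mathcal V_\pm$, and the prediction error $(b,a)$ satisfies (5). Every row $(cz^{N+1},0)$ is orthogonal to $\mathcal V$ in both $w$ and $\nu$.

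If $a(z_0)=0$ and $|z_0|>1$, subtract such a row with $c=b(z_0)z_0^{-N-1}$. The result still satisfies (5) and equals $(z-z_0)p$ with $0\ne p\in\mathcal V$. The proof of (11) now applies. ∎

## V. Effect of Other Filters on Non-Minimal Modes

One might attribute the instability to the discontinuity of the step filter. The next lemma shows that smoothness is not the issue.

**Lemma 7.** *Let $J$ be $(0,1)$ or $(0,\infty)$. Suppose that no $\mu\in[0,\infty]$ satisfies $f=f_\mu$ at all continuity points of $f$ in $J$. Then there is a pair $(w,\nu)$ on $P_3$ for which $\mathsf C_f$ is defined and unstable. If $J=(0,1)$, then $w-\nu$ can be taken to be a form.*

*Proof.* Put $g(\lambda):=f(\lambda)/\lambda$. Fix a continuity point $\lambda_0\in J$, and let $g_0:=g(\lambda_0)$ and $\mu:=1/g_0-\lambda_0\in[0,\infty]$. The equation
$$g(\lambda)\big(1+g_0(\lambda-\lambda_0)\big)=g_0\tag{12}$$
is equivalent to $f(\lambda)=f_\mu(\lambda)$. By hypothesis, it fails at some continuity point $\lambda\ne\lambda_0$ in $J$.

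Choose a continuity point $\lambda'\in J$ on the other side of $\lambda_0$. There is a symmetric $2\times2$ matrix $G$ with eigenvalues $\lambda,\lambda'$ such that $G_{11}=\lambda_0$ and $G_{12}\ne0$. Define $w$ and $\nu$ by their values on $1,x,x^2,x^3$:
$$w:\ (1,\ 0,\ \epsilon^2,\ \epsilon^2s),\qquad \nu:\ (G_{11},\ \epsilon G_{12},\ \epsilon^2G_{22},\ \epsilon^2t).$$
In the basis $1,x/\epsilon$, the quadratic forms in (8) tend to $2I$ and $2G$ as $(\epsilon,s,t)\to0$. Hence $w$ and $\nu$ are forms for small parameters. If $J=(0,1)$, then $I-G$ is positive definite, so $w-\nu$ is a form as well.

This basis is $w$-orthonormal, and $R_{\rm e}=G$ in it. Fix small $s,t$ and let $\epsilon\to0$. We have $S_w=x^2-sx-\epsilon^2$. With $e_1,e_2$ the standard basis of $\mathbb R^2$,
$$\operatorname{col}\big(\nu[S_w],\ \nu[S_wx/\epsilon]\big)=\epsilon(tI-sG)e_2+O(\epsilon^2).$$
The coordinates of $S_\nu-S_w$ are $-G^{-1}$ times this vector. By (9), those of $S-S_w$ are $-\epsilon g(G)(tI-sG)e_2+O(\epsilon^2)$.

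For the odd part, $\lambda_{\rm o}\to\lambda_0$, $\;\xi_w=O(\epsilon^2)$, and $\xi_\nu=\epsilon G_{12}/\lambda_0+O(\epsilon^2)$. Thus $\xi=\epsilon g_0G_{12}+o(\epsilon)$. Put
$$c:=\operatorname{col}(1,\,g_0G_{12})=\big(I+g_0(G-\lambda_0I)\big)e_1,\qquad d:=g(G)c.$$
Then
$$\lim_{\epsilon\to0}\frac{S(\xi)}\epsilon=s\big((Gd)_2-g_0G_{12}\big)-t\,d_2.\tag{13}$$

Suppose that (13) vanishes for all small $s,t$. Then $d_2=0$ and $d_1=g_0$, that is,
$$g(G)\big(I+g_0(G-\lambda_0I)\big)e_1=g_0e_1.$$
Since $G_{12}\ne0$, the vector $e_1$ has a nonzero component along each eigenvector of $G$. Hence (12) holds at $\lambda$, a contradiction.

The right side of (13) is therefore a nonzero linear function of $(s,t)$. Choose small $s,t$ that make it positive, and apply (7) for small $\epsilon$. ∎

Call a filter *safe* for a class of systems, horizons, and noises if, throughout that class, $\mathsf C_f$ is not unstable whenever it is defined.

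**Theorem 3.** *Let Assumption 1 hold, and let $f$ be a filter.*

1. *For $0\le\mu<\infty$, the polynomial $\mathsf C_{f_\mu}$ is stable for every system, horizon, and noise.*
2. *Fix any system. Then $f$ is safe for all horizons and all noises if and only if, for some $\mu\in[0,\infty)$, it equals $f_\mu$ at all its continuity points.*
3. *Fix $k\ge3$. Then $f$ is safe for all stable single-input systems with $N=n+k$ and white noise if and only if, for some $\mu\in[0,\infty]$, it equals $f_\mu$ at all its continuity points in $(0,1)$.*

*Proof.* Let $\Delta:=\Psi_\nu-\Psi_w$. For $p\in P_{k-1}$, formula (3) gives
$$\langle\mathsf C_f,p\rangle_{\nu+\mu w}=\big\langle\big(\mu f(R)-R(I-f(R))\big)\Delta,\;p\big\rangle_w.$$
This vanishes for $f=f_\mu$. Hence $\mathsf C_{f_\mu}=\Psi_{\nu+\mu w}$, which is stable by (2). This proves 1) and the sufficiency in 2).

Under white noise, either $\mathsf N=0$ and $\mathsf C_f=\Psi_w$, or all eigenvalues lie in $(0,1)$. In the latter case, the condition in 3) gives $\mathsf C_f=\Psi_{\nu+\mu w}$ for finite $\mu$, and $\mathsf C_f=\Psi_w$ for $\mu=\infty$. This proves the sufficiency in 3).

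Suppose that the condition in 2) fails. Since $f$ tends to one, it does not agree with $f_\infty$ either. Lemma 7 with $J=(0,\infty)$ gives a pair $(w',\nu')$ with unstable $\mathsf C_f$. By Lemma 6, $\mathsf C_f(|q_l|^2w,\nu'/c_l)$ is unstable for all large $l$. Part 1) of Lemma 5 and part 2) of Lemma 1 then give a destabilizing noise for $N=n+l+3$.

If the condition in 3) fails, use Lemma 7 with $J=(0,1)$. Extend the pair to $P_k$ by part 2) of Lemma 5 with all $\lambda_\zeta<1$, and realize it by part 3) of Lemma 1. ∎

Part 1) is the diagonal-loading argument of linear prediction [8], and the new content lies in the converses. In part 3), the case $\mu=\infty$ is the truncation of [1], which removes every singular value created by the noise. Early-stopped gradient flow, $f(\lambda)=1-e^{-\lambda/\mu}$, and twice-iterated Tikhonov regularization, $f(\lambda)=1-\mu^2/(\lambda+\mu)^2$, are not safe for any $\mu>0$, even under white noise.

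## VI. Conclusions

In the small-noise limit with $N\ge n+3$, the only ranks $\kappa\ge r$ that guarantee stable non-minimal modes under all stationary output noises are the noise-free rank and the full rank. In between, the supremum of the moduli over systems and noises is exactly $\sqrt2$. Among consistent filters, only Tikhonov regularization gives a guarantee for all horizons and noise spectra.

Our white-noise examples come with no bound on the system order, and the examples near $\sqrt2$ have nearly equal singular values at the cut. We have not determined the worst case for a prescribed system under white noise, or whether (11) is sharp for each fixed ratio $\lambda_{j+1}/\lambda_j$.

## Appendix: Proof of Proposition 1

By (1), $1+\|h\|_2^2=\|\mathsf C\|_w^2$. Hence the minimum-norm solution $h_\star:=(Y_{\rm f}\mathrm H^\dagger)^\top$ corresponds to $\Psi_w$. Taking differences in (1) identifies $\ker\mathrm H^\top$ isometrically with $(P_{k-1},w)$.

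Write $\tilde{\mathrm H}=\mathrm H+\eta E$ and $\tilde Y_{\rm f}=h_\star^\top\tilde{\mathrm H}+\eta\varrho$. With $z$ acting as the forward shift, the row $\varrho$ consists of samples of $(\Psi_w\mathsf D)(z)v$. If $g\in\ker\mathrm H^\top$ corresponds to $p$, then $g^\top E$ consists of samples of $-(p\mathsf D)(z)v$. By ergodicity,
$$\|g^\top E\|_2^2/T\to\|p\|_\nu^2,\qquad g^\top E\varrho^\top/T\to-\langle\Psi_w,p\rangle_\nu,\tag{14}$$
and the norms of $E/\sqrt T$ and $\varrho/\sqrt T$ are bounded in probability.

Let $\mathrm H=U_1\Sigma V_1^\top$ be a compact singular value decomposition, and let $U:=[U_1\ U_0]$ be orthogonal. Put $\Lambda:=\Sigma/(\eta\sqrt T)$, so that $\Lambda^{-1}\to0$. Then
$$\frac{U^\top\tilde{\mathrm H}}{\eta\sqrt T}=(\Lambda\oplus I)X,\qquad X:=\begin{bmatrix}V_1^\top+\Lambda^{-1}U_1^\top E/\sqrt T\\ U_0^\top E/\sqrt T\end{bmatrix}.$$
The matrix $EV_1$ has fixed size, and each entry has mean zero and variance at most $\sup\phi$. Thus $EV_1/\sqrt T\to0$. Together with (14), this gives $XX^\top\to I\oplus R$, where $R$ is written in the basis $U_0$.

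Consequently $\Gamma:=\tilde{\mathrm H}\tilde{\mathrm H}^\top/(\eta^2T)$ is invertible with probability tending to one, and
$$U^\top\Gamma^{-1}U\to0\oplus R^{-1}.$$
This proves the claims about singular values. Since $f$ tends to one at infinity and is continuous at the $\lambda_i$, it also gives $U^\top f(\Gamma)U\to I\oplus f(R)$.

The unfiltered predictor $\hat h:=(\tilde Y_{\rm f}\tilde{\mathrm H}^\dagger)^\top$ satisfies
$$U^\top(\hat h-h_\star)=(\Lambda^{-1}\oplus I)(XX^\top)^{-1}X\varrho^\top/\sqrt T.$$
By (14), $\hat h-h_\star$ converges to the element of $\ker\mathrm H^\top$ whose polynomial $\Delta$ satisfies $\langle\Delta,p\rangle_\nu=-\langle\Psi_w,p\rangle_\nu$ for all $p\in P_{k-1}$. That is, $\Delta=\Psi_\nu-\Psi_w$.

Finally, $\tilde h_f=f(\Gamma)\hat h$ and $h_\star\in\operatorname{im}U_1$. The limit of $\tilde h_f$ therefore corresponds to $\Psi_w+f(R)\Delta$, which is (3). ∎
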